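\documentclass{article}

\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}

\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\S{\mathcal{S}}
\def\dist{\mathrm{dist}}
\def\TV{\mathrm{TV}}

\title{The optimal rate of strong spatial mixing\\ of $q$-colorings on Bethe lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine the exponential rate of strong spatial mixing of $q$-colorings on the $(b+1)$-regular Bethe lattice for all $b\ge2$ and $q\ge b+2$, which is the whole uniqueness regime. Two partial colorings whose nearest disagreement is at distance $d$ from a vertex give marginals at that vertex within total variation distance $9\,(b/(q-1))^{d-2}$. The base $b/(q-1)$ is best possible for every such $b$ and $q$. The upper bound holds on all trees of maximum degree at most $b+1$.
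\end{abstract}

\section{Introduction}

A $q$-coloring of a graph $G=(V,E)$ assigns a color from $[q]=\{1,\dots,q\}$ to each vertex so that adjacent vertices get different colors. A probability measure $\mu$ on $q$-colorings is a {\em Gibbs measure} if, given the colors outside any finite set, all compatible colorings of that set are equally likely. Strong spatial mixing asks that distant vertices have little effect on the color of a vertex $v$, even when the colors of some vertices close to $v$ are prescribed.

A {\em pinning} of $U\subseteq V$ is a $q$-coloring $\sigma$ of the subgraph induced by $U$. For $v\notin U$, we write $\mu_v^\sigma$ for the law of the color of $v$ given $\sigma$. We use the following standard definition (see~\cite{Weitz,GS}).

\begin{definition}\label{def:ssm}
A Gibbs measure $\mu$ has {\em strong spatial mixing with rate} $\delta:\N\to\R^+$ if
$$
\|\mu_v^{\sigma}-\mu_v^{\sigma'}\|_{\TV}\le\delta(\dist(v,\Delta))
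$$
for all $U\subseteq V$, all $v\notin U$, and all distinct pinnings $\sigma,\sigma'$ of $U$. Here $\Delta=\{u\in U:\sigma(u)\neq\sigma'(u)\}$.
\end{definition}

When $U$ is infinite, $\mu^\sigma$ may be any Gibbs measure on the colorings that extend $\sigma$.

The Bethe lattice $\widehat T^b$ is the infinite tree in which all degrees equal $b+1$. Jonasson~\cite{Jonasson} proved that its Gibbs measure is unique when $q\ge b+2$. For $q\le b+1$ there are frozen colorings, and uniqueness fails~\cite{BW}. Ge and \v{S}tefankovi\v{c}~\cite{GS} proved strong spatial mixing with a rate $C\exp(-ad)$, for some $C,a>0$, when $q\ge1+\lceil1.764b\rceil$, and also when $q=4$ and $b=2$. Gamarnik, Katz and Misra~\cite{GKM} obtained the same leading constant on triangle-free graphs. On trees, the condition was relaxed to $q\ge1.59b+O(1)$ by Efthymiou, Galanis, Hayes, \v{S}tefankovi\v{c} and Vigoda~\cite{EGHSV}, and to $q\ge b+4$ by Chen, Liu, Mani and Moitra~\cite{CLMM}. According to~\cite[Section~1.2]{DSV}, D'Ambrosio has announced strong spatial mixing on trees for $q\ge b+2$. We have not seen that work, and we claim no priority for the range $q\ge b+2$.

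Our subject is the exponent $a$. The natural candidate for the decay per level is
$$
\rho=\frac{b}{q-1},
$$
the factor obtained by linearizing the tree recursion at the uniform distribution (see, e.g.,~\cite{WXY}). However, a pinning can keep the recursion far from uniform at every level, and the earlier bounds known to us do not reach $\rho$. The factor obtained in~\cite{GS} is about $\rho e^{\rho}$ for large $b$. For $q=(1+\eta)(b+1)$ with $0<\eta<1$ and $b+1\ge7/\eta^2$, the factor obtained in~\cite{CLMM} is $e^{-\eta/4}$ (see~\cite[Proposition~4.3]{LY}), whereas $\rho<1/(1+\eta)$. We show that $\rho$ is the true factor throughout the uniqueness regime.

\begin{theorem}\label{thm:main}
Let $b\ge2$ and $q\ge b+2$. On $\widehat T^b$, and on every other tree of maximum degree at most $b+1$, the Gibbs measure on $q$-colorings has strong spatial mixing with rate
$$
\delta(d)=9\left(\frac{b}{q-1}\right)^{d-2}.
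$$
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $b\ge2$ and $q\ge b+2$. There is $c_0=c_0(b,q)>0$ such that the following holds for all $d\ge1$. Let $v$ be a vertex of $\widehat T^b$, and let $\sigma$ and $\sigma'$ pin all vertices at distance $d$ from $v$ to color $1$ and to color $2$, respectively. Then $\|\mu_v^\sigma-\mu_v^{\sigma'}\|_{\TV}\ge c_0\rho^d$.
\end{theorem}

Thus the largest valid exponent is $a=\ln((q-1)/b)$. The pinnings in Theorem~\ref{thm:lower} leave free all vertices at distance less than $d$. So pinning such vertices increases the worst-case influence of the boundary by at most a factor depending on $b$ and $q$.

We also obtain the optimal exponent for the {\em total influence}, the other quantity on trees that the sampling results of~\cite{CLMM} rely on.

\begin{theorem}\label{thm:total}
Let $b\ge2$ and $q\ge b+2$, and consider a finite tree of maximum degree at most $b+1$. Let $\sigma$ be a pinning of $U$, let $v\notin U$, and let $i,i'$ be colors in the support of $\mu_v^\sigma$. Then for all $d\ge1$,
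$$
\sum_{u\notin U:\ \dist(v,u)=d}\big\|\mu_u^{\sigma,\,v\mapsto i}-\mu_u^{\sigma,\,v\mapsto i'}\big\|_{\TV}\le2(b+1)\rho^{d-1}.
$$
\end{theorem}

On the ball of radius $d$ around $v$ in $\widehat T^b$, with $U=\emptyset$ and $i\neq i'$, each term equals $(q-1)^{-d}$ and the sum equals $(1+1/b)\rho^d$.

The proofs analyze the sum-product algorithm, as in~\cite{GS}. From~\cite{CLMM} we take the idea of bounding its derivative in a weighted Euclidean norm that depends on the message (see also~\cite{BBR}). Bounding the normalizing constant by the AM--GM inequality is also standard~\cite{GKM,CLMM}. The new ingredients are a norm and a weight tuned to $b$ and $q$, and a chain of estimates that loses nothing at the uniform messages.

Throughout the paper $b\ge2$ and $q\ge b+2$, and we write
$$
s=q-b\ge2,\qquad r=s-1\ge1.
$$

\section{The sum-product algorithm}

Since $q$ exceeds the maximum degree, every pinning extends to a $q$-coloring. The following routine observation lets us work with finite trees.

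\begin{lemma}\label{lem:finite}
If Theorem~\ref{thm:main} holds for finite trees, then it holds for all trees.
\end{lemma}

\begin{proof}
Let $d=\dist(v,\Delta)$, and condition further on the colors of all vertices at distance $d$ from $v$. This writes $\mu_v^\sigma$ and $\mu_v^{\sigma'}$ as mixtures of marginals on the ball of radius $d$ around $v$. All pinnings in these mixtures have the same domain and agree at distance less than $d$. The claim follows from the convexity of total variation distance.
\end{proof}

Let $T$ be a finite tree of maximum degree at most $b+1$, rooted at $v$, with a pinning of a set $U\not\ni v$. Call the vertices outside $U$ {\em free}. The {\em message} of a free vertex $u$ is the law of the color of $u$ in the subtree rooted at $u$, given the pinning of that subtree. (If this law is $\alpha$, then the message used in~\cite{GS} has entries $(1-\alpha_i)/(q-1)$.) The message of the root is its marginal.

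Suppose that $u$ has $k$ free children, with messages $\alpha^1,\dots,\alpha^k$. Let $L$ be the {\em list} of $u$, that is, the set of colors not used by its pinned children. Then the message of $u$ is $\gamma=f_L(\alpha^1,\dots,\alpha^k)$, where $\gamma_i=0$ for $i\notin L$, and
\begin{equation}\label{eq:rec}
\gamma_i=\frac1Z\prod_{j=1}^k(1-\alpha^j_i)\quad(i\in L),\qquad Z=\sum_{i\in L}\prod_{j=1}^k(1-\alpha^j_i).
\end{equation}
We always write $n=|L|$. A vertex other than the root has $n\ge k+s$. The root has $n\ge k+r$ and $k\le b+1$.

Let $\S$ be the convex set of probability vectors in $\R^q$ whose entries are all at most $1/s$. Define
$$
\ell(x)=-\ln(1-x),\qquad h(\alpha)=\sum_{i=1}^q\ell(\alpha_i),\qquad
\theta(n)=n\,\ell(1/n)=1+\sum_{j\ge1}\frac{1}{(j+1)n^j}.
$$
The function $\theta$ is decreasing. Since $\ell$ is convex and $\ell(0)=0$,
\begin{equation}\label{eq:h}
\theta(q)\le h(\alpha)\le2\ln2\qquad\text{for all }\alpha\in\S.
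\end{equation}
For a probability vector $\gamma$ with support $L$, we measure its distance from uniform by
$$
D(\gamma)=-\frac1n\sum_{i\in L}\ln(n\gamma_i)\ge0.
$$

\begin{lemma}\label{lem:Z}
Let $n>k$ and $\alpha^1,\dots,\alpha^k\in\S$, and let $\gamma$ and $Z$ be as in~(\ref{eq:rec}). Then $Z\ge n-k$, and $0<\gamma_i\le1/Z$ for $i\in L$. Moreover,
\begin{equation}\label{eq:Z}
\ln\frac nZ\le\frac1n\sum_{j=1}^kh(\alpha^j)-D(\gamma).
\end{equation}
\end{lemma}

\begin{proof}
Each product in~(\ref{eq:rec}) lies in $(0,1]$ and is at least $1-\sum_j\alpha_i^j$. This gives the first two assertions. For $i\in L$ we have
\begin{equation}\label{eq:log}
-\ln(Z\gamma_i)=\sum_{j=1}^k\ell(\alpha^j_i).
\end{equation}
Averaging over $i\in L$ gives~(\ref{eq:Z}).
\end{proof}

By induction from the leaves, the message of every free vertex other than the root lies in $\S$.

We next bound the derivative of~(\ref{eq:rec}). Let $A>0$ be a parameter, to be fixed in Section~\ref{sec:contract}. For $\alpha\in\S$ and $y\in\R^q$ put
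$$
a(x)=A+\ell(x),\qquad \|y\|_\alpha^2=\sum_{i=1}^q\frac{y_i^2}{(1-\alpha_i)^2\,a(\alpha_i)}.
$$

\begin{lemma}\label{lem:energy}
In the setting of Lemma~\ref{lem:Z}, let $y$ be the derivative of $f_L$ at $(\alpha^1,\dots,\alpha^k)$ in a direction $(y^1,\dots,y^k)\in(\R^q)^k$, and suppose that $y\ne0$. Put
$$
E=\sum_{i\in L}\frac{y_i^2}{\gamma_i},\qquad w_i=\frac{y_i^2}{\gamma_iE},\qquad G(x)=x\big(kA-\ln(Zx)\big).
$$
Then $w$ is a probability vector on $L$, and
$$
E\le\Big(\sum_{i\in L}w_iG(\gamma_i)\Big)\sum_{j=1}^k\|y^j\|_{\alpha^j}^2.
$$
\end{lemma}

\begin{proof}
Let $\dot Z$ be the derivative of $Z$. For $i\in L$,
$$
\frac{y_i}{\gamma_i}=-\sum_{j=1}^k\frac{y_i^j}{1-\alpha_i^j}-\frac{\dot Z}{Z}.
$$
Multiply by $y_i$ and sum over $L$. The last term drops out, because $\sum_{i\in L}y_i=0$. By the Cauchy--Schwarz inequality,
$$
E^2=\Big(\sum_{j}\sum_{i\in L}\frac{y_i\,y_i^j}{1-\alpha_i^j}\Big)^2
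\le\Big(\sum_{i\in L}y_i^2\sum_ja(\alpha_i^j)\Big)\sum_j\|y^j\|_{\alpha^j}^2.
$$
By~(\ref{eq:log}), the first factor on the right equals $E\sum_{i\in L}w_iG(\gamma_i)$.
\end{proof}

\section{The messages contract at rate $b/(q-1)$}\label{sec:contract}

\subsection{The upper bounds}

We fix the parameter $A$, and give each message a weight $W$, by
$$
B=1+\frac r{2b},\qquad A=\frac{B-\theta(q)}q,\qquad W(\alpha)=B+\theta(q)-h(\alpha).
$$
Note that $2B-1=1+r/b=1/\rho$. By~(\ref{eq:Z}), a child with large $h$ can make $Z$ small, and the weight makes that child pay for this. From~(\ref{eq:h}), $\theta(q)>1$ and $2\ln2<7/5$ we get
\begin{equation}\label{eq:W}
\frac35+\frac r{2b}\le W(\alpha)\le B\qquad\text{for all }\alpha\in\S.
\end{equation}

\begin{claim}\label{clm:A}
We have $0<bA\le r/(2q)$. If $s=2$, then $bA<1/20$. If $1\le k\le b$ and $n=k+s$, then
\begin{equation}\label{eq:An}
nA+\theta(n)\le1+\frac r{2k}.
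\end{equation}
\end{claim}

\begin{proof}
For $n>s$ let
$$
A_n=\frac1n\Big(1+\frac r{2(n-s)}-\theta(n)\Big)=\sum_{j\ge1}\Big(\frac{rs^{j-1}}2-\frac1{j+1}\Big)n^{-j-1}.
$$
The coefficients are nonnegative, and they are positive for $j\ge2$. So $A_n$ is positive and decreasing in $n$. As $A=A_q$, this gives $A>0$ and~(\ref{eq:An}). The bound $bA\le r/(2q)$ follows from $\theta(q)>1$.

If $s=2$, then the term $j=1$ vanishes. For $j\ge2$, the function $(q-2)q^{-j-1}$ decreases on $q\ge4$. Hence $bA=(q-2)A_q\le2A_4=5/8-2\ln(4/3)<1/20$.
\end{proof}

Both upper bounds rest on the next lemma.

\begin{lemma}\label{lem:contract}
Let $L\subseteq[q]$ with $|L|\ge k+s$, let $\alpha^1,\dots,\alpha^k\in\S$, and let $\gamma=f_L(\alpha^1,\dots,\alpha^k)$. Let $y$ be the derivative of $f_L$ at this point in a direction $(y^1,\dots,y^k)$. If $M\ge0$ and $\|y^j\|^2_{\alpha^j}\le M\,W(\alpha^j)$ for all $j$, then
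$$
\|y\|_\gamma^2\le\rho^2M\,W(\gamma).
$$
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:finite} we may take the tree to be finite. Root it at $v$ and let $d=\dist(v,\Delta)$. The bound is trivial for $d\le2$, so let $d\ge3$. Every free vertex of depth at most $d-2$ has the same list under $\sigma$ and $\sigma'$.

Let $t\in[0,1]$. If a free vertex of depth $d-1$ has messages $\alpha$ and $\alpha'$ under the two pinnings, give it the message $\alpha(t)=(1-t)\alpha+t\alpha'\in\S$. Compute the messages at smaller depths by~(\ref{eq:rec}). The message $\gamma(t)$ of the root then moves smoothly from $\mu_v^\sigma$ to $\mu_v^{\sigma'}$.

Fix $t\in(0,1)$. At depth $d-1$ the derivative is $z=\alpha'-\alpha$. We have $\alpha_i(t)\ge tz_i$ if $z_i>0$, and $\alpha_i(t)\ge(1-t)|z_i|$ if $z_i<0$. Since $(1-x)^2a(x)\ge x/4$ on $[0,1/2]$,
$$
\|z\|^2_{\alpha(t)}\le\frac4t+\frac4{1-t}\le\frac{20}{3t(1-t)}\,W(\alpha(t)).
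$$
Apply Lemma~\ref{lem:contract} at depths $d-2,\dots,1$. By~(\ref{eq:W}), the message of each free child of the root has a derivative of squared norm at most $MB$, where
$$
M=\frac{20\,\rho^{2(d-2)}}{3t(1-t)}.
$$

At the root, $k\le b+1$ and $n\ge k+r$. Claim~\ref{clm:A} gives $kA<1$, while~(\ref{eq:h}) and~(\ref{eq:Z}) give $Z\ge n/4$. So
$$
\max_{x>0}G(x)=\frac{e^{kA-1}}Z\le\frac4n.
$$
Also $kB/n\le(b+1)B/(b+1+r)\le1$. Lemma~\ref{lem:energy} now shows that the derivative $y$ of $\gamma(t)$ satisfies $E\le4M$. By the Cauchy--Schwarz inequality, $\frac12\sum_i|y_i|\le\frac12\sqrt E\le\sqrt M$. Therefore
$$
\|\mu_v^\sigma-\mu_v^{\sigma'}\|_{\TV}\le\sqrt{\frac{20}3}\;\rho^{d-2}\int_0^1\frac{dt}{\sqrt{t(1-t)}}=\pi\sqrt{\frac{20}3}\;\rho^{d-2}<9\rho^{d-2}.
$$
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:total}]
Assume $i\ne i'$ and root the tree at $v$. For each free $u$ of depth $d$, choose $J_u\subseteq[q]$ so that $\mu_u^{\sigma,v\mapsto i}(J_u)-\mu_u^{\sigma,v\mapsto i'}(J_u)$ equals the total variation distance. Let $N$ be the number of these vertices $u$ whose color lies in $J_u$. Give each coloring that extends $\sigma$ the weight $e^{tN}$, and let $\gamma(t)$ be the resulting marginal at $v$. The sum to be bounded is the derivative of $\ln(\gamma_i(t)/\gamma_{i'}(t))$ at $t=0$.

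The recursion~(\ref{eq:rec}) still holds at depths less than $d$. At $t=0$, the message $\alpha$ of a free vertex $u$ of depth $d$ has derivative $z$ with entries $z_c=\alpha_c(\mathbf 1[c\in J_u]-\alpha(J_u))$. Hence, by~(\ref{eq:W}),
$$
\|z\|_\alpha^2\le4\alpha(J_u)(1-\alpha(J_u))\le1\le\frac5{3B}W(\alpha).
$$
By Lemma~\ref{lem:contract}, the messages $\alpha^j$ of the free children of $v$ have derivatives $y^j$ with $\|y^j\|^2_{\alpha^j}\le\frac53\rho^{2(d-1)}$. On $[0,1/2]$ we have $a(x)\le1/4+\ln2<1$. So the sum to be bounded equals
$$
\sum_j\Big(\frac{y^j_{i'}}{1-\alpha^j_{i'}}-\frac{y^j_i}{1-\alpha^j_i}\Big)\le\sqrt2\sum_j\|y^j\|_{\alpha^j}\le2(b+1)\rho^{d-1}.
$$
\end{proof}

To prove Lemma~\ref{lem:contract} we use two more lemmas. The first replaces averages over colors by values at a single point, and the second bounds those values. Let
$$
F(x)=\frac{x}{(1-x)^2a(x)},
$$
and recall that $G(x)=x(kA-\ln(Zx))$.

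\begin{lemma}\label{lem:tangent}
Let $k\le b$ and $Z\ge s$. There is $x_*\in(0,3/10]$ such that $G(x_*)>0$ and
$$
\frac{F(x)}{F(x_*)}+\frac{G(x)}{G(x_*)}\le2\qquad\text{for all }x\in(0,1/s].
$$
\end{lemma}

\begin{lemma}\label{lem:point}
Let $1\le k\le b$, $n=k+s$ and $\alpha^1,\dots,\alpha^k\in\S$, and let $\gamma$ and $Z$ be as in~(\ref{eq:rec}). Then
$$
F(x)G(x)\sum_{j=1}^kW(\alpha^j)\le\rho^2W(\gamma)\qquad\text{for all }x\in(0,1/3].
$$
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:contract}]
We may assume $y\ne0$, so that $k\ge1$. Appending a child whose message is uniform on $[q]$ and whose direction is $0$ changes neither $\gamma$ nor $y$, and it preserves the bounds on the $y^j$. So we may also assume $k=n-s$. Then $k\le b$, and Lemma~\ref{lem:Z} gives $Z\ge s$ and $\gamma\in\S$.

In the notation of Lemma~\ref{lem:energy}, $\|y\|_\gamma^2=E\sum_iw_iF(\gamma_i)$. That lemma therefore gives
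$$
\|y\|^2_\gamma\le\Big(\sum_{i\in L}w_iF(\gamma_i)\Big)\Big(\sum_{i\in L}w_iG(\gamma_i)\Big)\,M\sum_{j=1}^kW(\alpha^j).
$$
Average the inequality of Lemma~\ref{lem:tangent} over the points $\gamma_i$ with weights $w_i$. By the AM--GM inequality, the product of the two sums in parentheses is at most $F(x_*)G(x_*)$. Now apply Lemma~\ref{lem:point} with $x=x_*$.
\end{proof}

It remains to prove Lemmas~\ref{lem:tangent} and~\ref{lem:point}. We need some standard bounds on the logarithm.

\begin{claim}\label{clm:log}
For $0\le x<1$, $z<1$ and $u>0$,
\begin{gather}
\ell(x)\ge\frac{2x}{2-x},\label{eq:l1}\\
\ell(z)-z\le\frac{z^2(3-z)}{6(1-z)},\label{eq:l2}\\
u\ln u-u+1\ge\frac{3(u-1)^2}{2(u+2)},\qquad u-1-\ln u\ge\frac{3(u-1)^2}{2(2u+1)}.\label{eq:l3}
\end{gather}
\end{claim}

\begin{proof}
For~(\ref{eq:l1}), compare the power series. For~(\ref{eq:l2}), note that for either sign of $z$,
$$
\ell(z)-z-\frac{z^2}2=\int_0^z\frac{t^2\,dt}{1-t}\le\frac{z^3}{3(1-z)}.
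$$
The function $2(u+2)(u\ln u-u+1)-3(u-1)^2$ and its derivative vanish at $u=1$, and its second derivative is $4(\ln u+1/u-1)\ge0$. This gives the first inequality in~(\ref{eq:l3}). Replacing $u$ by $1/u$ gives the second.
\end{proof}

For $0<x<1$ define
$$
\nu(x)=1-\frac x{a(x)},\qquad\lambda(x)=\frac{1-x}{1+\nu(x)}.
$$
By~(\ref{eq:l1}),
\begin{equation}\label{eq:nu}
x/2\le\nu(x)<1.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:tangent}]
We first choose $x_*$. Let $x_1=3/10$ if $s=2$, and $x_1=1/4$ if $s\ge3$. We check that
\begin{equation}\label{eq:x1}
kA-\ln(Zx_1)\le\lambda(x_1),
\end{equation}
using Claim~\ref{clm:A} and $b\ge2$.
\begin{itemize}
\item Case $s=2$. Here $A<1/40$, so $a(x_1)<0.382$ and $\lambda(x_1)>0.57$. The left side of~(\ref{eq:x1}) is less than $1/20+\ln(5/3)<0.57$.
\item Case $s=3$. Here $bA\le1/5$ and $A\le1/10$, so $a(x_1)<2/5$ and $\lambda(x_1)>6/11$. The left side is at most $1/5+\ln(4/3)<1/2$.
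\item Case $s\ge4$. By~(\ref{eq:nu}), $\lambda(x_1)>3/8$. The left side is at most $1/4$ if $s=4$, and at most $1/2-\ln(5/4)<3/8$ if $s\ge5$.
\end{itemize}
As $x\to0$, the quantity $kA-\ln(Zx)$ tends to infinity while $\lambda(x)\le1$. So there is $x_*\in(0,x_1]$ with $kA-\ln(Zx_*)=\lambda(x_*)$. In the rest of this proof write
$$
\nu=\nu(x_*),\qquad\lambda=\lambda(x_*),\qquad z=\frac{x-x_*}{1-x_*}.
$$
Then $G(x_*)=x_*\lambda>0$ and $1-z=(1-x)/(1-x_*)$.

Next we expand $G$ and $F$ around $x_*$. We have
$$
G(x)=x_*\lambda+(\lambda-1)(x-x_*)-\Big(x\ln\frac x{x_*}-x+x_*\Big).
$$
The first inequality in~(\ref{eq:l3}), with $u=x/x_*$, yields
\begin{equation}\label{eq:G}
\frac{G(x)}{G(x_*)}\le1-\frac{\nu+x_*}{x_*}\,z-\frac{(x-x_*)^2}{x_*(1-x_*)}\cdot\frac{3(1+\nu)}{2(x+2x_*)}.
\end{equation}
The function $\chi(x)=x/a(x)$ is concave on $(0,1)$, since by~(\ref{eq:l1})
$$
\chi''(x)=-\frac{(2-x)a(x)-2x}{(1-x)^2a(x)^3}\le0.
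$$
Its tangent at $x_*$ gives $\chi(x)/\chi(x_*)\le1+\beta z$, where $\beta=(\nu-x_*)/x_*$. Hence
\begin{align}
\frac{F(x)}{F(x_*)}&\le\frac{1+\beta z}{(1-z)^2}
=1+(2+\beta)z+\frac{z^2}{(1-z)^2}\big(1+\beta+(2+\beta)(1-z)\big)\notag\\
&=1+\frac{\nu+x_*}{x_*}\,z+\frac{(x-x_*)^2}{x_*(1-x_*)}\Big(\frac{\nu(1-x_*)}{(1-x)^2}+\frac{\nu+x_*}{1-x}\Big).\label{eq:F}
\end{align}
The linear terms in~(\ref{eq:G}) and~(\ref{eq:F}) cancel. So it suffices to show, for $0<x\le1/s$, that
\begin{equation}\label{eq:suff}
(x+2x_*)\Big(\frac{\nu(1-x_*)}{(1-x)^2}+\frac{\nu+x_*}{1-x}\Big)\le\frac32(1+\nu).
\end{equation}
The left side increases with $x$.

If $s\ge3$, we may take $x=1/3$, and~(\ref{eq:suff}) becomes
$$
(1+6x_*)\big(\nu(5-3x_*)+2x_*\big)\le6(1+\nu).
$$
Both sides are affine in $\nu\in[0,1]$, and $x_*\le1/4$. At $\nu=0$ the left side is at most $5/4$. At $\nu=1$ it is $(1+6x_*)(5-x_*)\le95/8<12$. So the inequality holds.

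If $s=2$, we take $x=1/2$, and~(\ref{eq:suff}) becomes $(1+4x_*)(\nu(3-2x_*)+x_*)\le\frac32(1+\nu)$. After substituting $\nu=1-x_*/a(x_*)$, this reads
$$
(11-4x_*)\,a(x_*)+8x_*^2-10x_*\le\frac32.
$$
As a function of $x_*$, the left side has second derivative $(3+4x_*)/(1-x_*)^2+16>0$. So we need only check the endpoints of $[0,3/10]$. At $0$ the value is $11A<11/40$. At $3/10$ it is less than $9.8\cdot0.382-2.28<3/2$.
\end{proof}

A nonuniform message $\gamma$ has a smaller weight, but it also improves the bound~(\ref{eq:Z}). The proof of Lemma~\ref{lem:point} needs a comparison of these two effects.

\begin{lemma}\label{lem:hD}
Let $\gamma\in\S$ have support $L$ of size $n\ge3$, and let $m=n-1$. Then
$$
0\le h(\gamma)-\theta(n)\le\frac{5m+12}{9m}\,D(\gamma).
$$
\end{lemma}

\begin{proof}
For $i\in L$ put $u_i=n\gamma_i\in(0,n/2]$ and $z_i=(u_i-1)/m$. Then $\sum_iz_i=0$ and $\ell(\gamma_i)-\ell(1/n)=\ell(z_i)$. Thus
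$$
h(\gamma)-\theta(n)=\sum_{i\in L}(\ell(z_i)-z_i)\ge0,\qquad nD(\gamma)=\sum_{i\in L}(u_i-1-\ln u_i).
$$
By~(\ref{eq:l2}) and~(\ref{eq:l3}),
$$
\ell(z_i)-z_i\le\frac{(2u_i+1)(3-z_i)}{9m^2(1-z_i)}\,(u_i-1-\ln u_i).
$$
The fraction increases with $u_i$, and at $u_i=n/2$ it equals $(m+2)(5m+1)/(9m^2n)$. Now sum over $i$, and use $(m+2)(5m+1)\le m(5m+12)$ for $m\ge2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:point}]
We may assume $G(x)>0$. Note that $3\le n\le q$. Write
$$
m=n-1=k+r,\qquad\tau=\frac kb,\qquad c=n\,a(1/n)=nA+\theta(n),\qquad
\lambda=\lambda(1/n)=\frac{mc}{n(2c-1)},
$$
and
$$
X=2\lambda-kA-\ln\frac nZ,\qquad Y=\lambda+\frac{1-\tau}{2n}+D(\gamma),\qquad W_n=B+\theta(q)-\theta(n).
$$
We will show that $X>0$ and that
\begin{align}
\frac1X\sum_jW(\alpha^j)&\le\frac{kB}Y,\label{eq:s1}\\
F(x)G(x)\,X&\le\frac\lambda{m(2c-1)},\label{eq:s2}\\
\frac{kB}{m(2c-1)}&\le\rho^2W_n,\label{eq:s3}\\
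\frac{\lambda W_n}Y&\le W(\gamma).\label{eq:s4}
\end{align}
Multiplying~(\ref{eq:s1}) by~(\ref{eq:s2}), and then applying~(\ref{eq:s3}) and~(\ref{eq:s4}), proves the lemma.

\medskip\noindent{\em Proof of~(\ref{eq:s1}).}
By~(\ref{eq:An}), $2c-1\le1+r/k=m/k$. Hence
$$
n\lambda=\frac m2\Big(1+\frac1{2c-1}\Big)\ge\frac{m+k}2=kB+\frac{r(1-\tau)}2\ge kB+\frac{1-\tau}2.
$$
In particular $nY\ge kB$. By~(\ref{eq:h}) we can write $\sum_jh(\alpha^j)=k\theta(q)+n\xi$ with $\xi\ge0$, and then $\sum_jW(\alpha^j)=kB-n\xi>0$. Using~(\ref{eq:Z}) and $nA+\theta(q)\le B$, we obtain
$$
X\ge2\lambda-\frac{kB}n-\xi+D(\gamma)\ge Y-\xi\ge Y\Big(1-\frac{n\xi}{kB}\Big)=\frac Y{kB}\sum_jW(\alpha^j)>0.
$$

\medskip\noindent{\em Proof of~(\ref{eq:s2}).}
Let $H(x)=(1-x)\sqrt{a(x)}/x$, so that $F(x)G(x)=(kA-\ln(Zx))/H(x)^2$. In the variable $\omega=-\ln(nx)$,
$$
\frac{dH}{d\omega}=\frac{H(x)}{2\lambda(x)}=\frac{\sqrt{a(x)}}x-\frac1{2\sqrt{a(x)}}.
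$$
The derivative of the last expression with respect to $x$ is
$$
\frac{\sqrt{a(x)}}{x^2}\left[\frac{x}{(1-x)a(x)}\Big(\frac12+\frac x{4a(x)}\Big)-1\right].
$$
For $x\le1/3$, inequality~(\ref{eq:l1}) gives $x/((1-x)a(x))\le5/4$ and $x/a(x)\le1$. So the bracket is at most $15/16-1<0$. Thus $H$ is a convex function of $\omega$ on the range $0<x\le1/3$, which contains $1/n$. The tangent at $\omega=0$ gives
$$
\big(kA-\ln(Zx)\big)+X=2\lambda+\omega\le\frac{2\lambda H(x)}{H(1/n)}.
$$
Both terms on the left are positive. By the AM--GM inequality and $H(1/n)^2=m^2c/n$,
$$
F(x)G(x)\,X\le\frac{\lambda^2}{H(1/n)^2}=\frac\lambda{m(2c-1)}.
$$

\medskip\noindent{\em Proof of~(\ref{eq:s3}).}
Let $\zeta=\theta(n)-\theta(q)$ and $P=1+kr/b^2$. Then $0\le\zeta<1/2$, $P\le2B-1$ and $W_n=B-\zeta$. Since $k/b\le n/q\le1$,
$$
2c-1=1+\frac nq\cdot\frac rb+2(\theta(n)-1)-\frac{2n}q(\theta(q)-1)\ge P+2\zeta.
$$
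Hence
$$
(2c-1)W_n\ge(P+2\zeta)(B-\zeta)=PB+\zeta(2B-P-2\zeta)\ge PB.
$$
By the Cauchy--Schwarz inequality,
$$
m(2c-1)W_n\ge kB\Big(1+\frac rk\Big)\Big(1+\frac{kr}{b^2}\Big)\ge kB\Big(1+\frac rb\Big)^2=\frac{kB}{\rho^2}.
$$

\medskip\noindent{\em Proof of~(\ref{eq:s4}).}
Let $\varepsilon=h(\gamma)-\theta(n)=W_n-W(\gamma)$. We must show that $(Y-\lambda)W(\gamma)\ge\lambda\varepsilon$. By~(\ref{eq:h}), $\varepsilon<2/5$. Lemma~\ref{lem:hD} then gives $\varepsilon\ge0$ and
$$
Y-\lambda\ge\Big(\frac{9m}{5m+12}+\frac{5(1-\tau)}{4n}\Big)\varepsilon\ge\frac{9m+\frac{25}4(1-\tau)}{5m+12}\,\varepsilon.
$$
By~(\ref{eq:W}), $W(\gamma)\ge\frac35+\frac{\tau r}{2k}\ge\frac35+\frac\tau{2m}$. Therefore
$$
(Y-\lambda)W(\gamma)\ge\frac{\frac{27}5m+\frac92\tau+\frac{15}4(1-\tau)}{5m+12}\,\varepsilon
\ge\frac{108m+75}{20(5m+12)}\,\varepsilon\ge\frac{2m}{2m+3}\,\varepsilon.
$$
The last step holds because $(108m+75)(2m+3)-40m(5m+12)=16m^2-6m+225>0$. Finally,~(\ref{eq:nu}) gives
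$$
\lambda\le\frac{1-1/n}{1+1/(2n)}=\frac{2m}{2m+3}.
$$
\end{proof}

\subsection{The lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Pin all leaves of the complete $b$-ary tree of height $d$ to color $1$, and let $x_d$ be the probability that its root has color $1$. By symmetry, each other color has probability $(1-x_d)/(q-1)$. So $x_0=1$ and $x_{d+1}=g_b(x_d)$, where
$$
g_k(x)=\frac{(1-x)^k}{(1-x)^k+(q-1)\big(1-\frac{1-x}{q-1}\big)^k}.
$$
Each $g_k$ with $k\ge1$ is smooth and strictly decreasing on $[0,1]$, with $g_k(1/q)=1/q$ and $g_k'(1/q)=-k/(q-1)$. In particular, $\varepsilon_d=|x_d-1/q|$ is never zero.

Recoloring all leaves with color $2$ changes the probability of color $1$ at the root by $q\varepsilon_d/(q-1)$. So Theorem~\ref{thm:main} gives $\sum_d\varepsilon_d<\infty$. By Taylor's theorem,
$$
\frac{\varepsilon_{d+1}}{\rho\,\varepsilon_d}=1+O(\varepsilon_d).
$$
These ratios are positive, so their product converges to a positive limit. Hence so does $\varepsilon_d/\rho^d$.

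In $\widehat T^b$, the vertex $v$ has $b+1$ neighbors, each at height $d-1$ above the pinned vertices. Comparing the probabilities of color $1$ gives
$$
\|\mu_v^\sigma-\mu_v^{\sigma'}\|_{\TV}\ge\frac q{q-1}\Big|g_{b+1}(x_{d-1})-\frac1q\Big|.
$$
The right side is positive for every $d\ge1$. Its ratio to $\rho^d$ has a positive limit, because $g_{b+1}'(1/q)\ne0$. So this ratio is bounded below by some $c_0>0$.
\end{proof}

\end{document}
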